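# Proper Reconstruction of Depth-3 Circuits in Characteristic Zero Is W[1]-Hard in the Top Fan-in

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reconstruction algorithm for depth-3 circuits with k multiplication gates (ΣΠΣ(k) circuits) is *proper* if it returns a ΣΠΣ(k) circuit. Multilinear circuits have proper algorithms that run in time F(k)·poly(s), where s is the circuit size. We show that this fails, under standard assumptions, once a single variable is allowed to have high degree. We obtain the following results.

1. Over any field of characteristic zero, including ℂ, it is W[1]-hard, with parameter k, to decide whether a given ΣΠΣ(k+1) circuit has an equivalent ΣΠΣ(k) circuit. Deciding whether a form has Chow rank at most k is W[1]-hard as well.
2. Under the randomized Exponential Time Hypothesis, proper reconstruction in characteristic zero needs time s^{Ω(k)} for every sufficiently large fixed k. Unless Clique has a randomized fixed-parameter algorithm, time F(k)·poly(s) does not suffice even if k+o(k) gates may be returned.
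3. When k is part of the input, minimizing the top fan-in is NP-hard over every field.

The proof combines the substitution method with a uniqueness theorem for a direct sum of constant size circuits. Its main new ingredient is a pair of gates that forces any optimal circuit to select a linear factor of a given product. We do not obtain a superpolynomial bound for a fixed k, and our results do not restrict algorithms that return generalized circuits.

## 1 Introduction

In the reconstruction problem an algorithm queries a black box for a polynomial that has a small circuit of a prescribed type, and must find a circuit for it. Ideally the circuit found is of the same type as the hidden one.

Karnin and Shpilka [KS09] studied this problem for depth-3 circuits with k multiplication gates. For multilinear circuits their algorithm returns a circuit of the same kind. In the general case it returns a *generalized* circuit, in which a gate may contain an arbitrary polynomial in a few linear functions. In both cases k appears in the exponent of the running time.

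For multilinear circuits, Peleg, Shpilka and Volk [PSV24] later removed k from the exponent. One would like the same for all ΣΠΣ(k) circuits: a proper algorithm that runs in time F(k)·poly(s). The complex numbers are the natural field in which to hope for this, since every univariate polynomial is then a single gate. We prove that such an algorithm would solve Clique in randomized fixed-parameter time. Under the Exponential Time Hypothesis, the exponent must grow linearly with k.

### 1.1 Depth-3 circuits

A *gate* is a scalar times a product of linear functions, where linear functions may have constant terms. A ΣΠΣ(k) circuit is a sum

$$C=T_1+\dots+T_k$$

of k gates, some of which may be zero. For a polynomial f over a field 𝔽, let tf_𝔽(f) be the least k for which f has a ΣΠΣ(k) circuit over 𝔽. The degrees of the gates are unrestricted, so their high degree terms may cancel.

The *Chow rank* of a form of degree d is the least number of products of d homogeneous linear functions that sum to it. We call a circuit *almost multilinear* if there is a variable x such that every gate has degree at most one in each variable other than x. The size of a circuit is the bit length of its description, with repeated factors listed separately.

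### 1.2 Statement of our results

Our first theorem says that it is hard to tell whether a single gate can be saved. ETH denotes the Exponential Time Hypothesis.

**Theorem 1.** *Let 𝔽 have characteristic zero. The input is an almost multilinear ΣΠΣ(k+1) circuit of size s, with integer coefficients and O(k) variables, computing a polynomial f. The question is whether tf_𝔽(f) ≤ k.*

1. *This problem is W[1]-hard with parameter k.*
2. *Under ETH there is c > 0 such that, for every sufficiently large fixed k, it cannot be solved in time O(s^{ck}).*

*Both conclusions also hold for deciding whether a form, given by its nonzero coefficients, has Chow rank at most k over 𝔽.*

In the next theorem, a reconstruction algorithm receives k, s, the number of variables, and a black box for a ΣΠΣ(k) circuit over ℚ of size at most s. With probability at least 2/3 it must return an equivalent depth-3 circuit. The output may have any degree, and its coefficients may lie in any number field, specified by a defining polynomial.

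**Theorem 2.** *The following hold even if the hidden circuit is promised to be almost multilinear.*

1. *Under randomized ETH there is c > 0 such that, for every sufficiently large fixed k, no reconstruction algorithm returns at most k gates in time O(s^{ck}).*
2. *Assume that Clique has no randomized fixed-parameter algorithm. Let F and g be computable, with g(k) = o(k). Then no reconstruction algorithm returns at most k+g(k) gates in time F(k)·s^{O(1)}.*

The construction also works in positive characteristic, where it gives the following.

**Theorem 3.** *Over every field 𝔽 it is NP-hard to decide, given k and a depth-3 circuit for f over the prime field, whether tf_𝔽(f) ≤ k. Deciding whether the Chow rank is at most k is NP-hard as well.*

These theorems do not settle the complexity of proper reconstruction completely. It remains open whether it takes polynomial time over ℂ for each fixed k. Our parameterized bounds need a large supply of field elements, so they do not cover a fixed finite field. Finally, every polynomial in Theorem 1 comes with a circuit that has only one extra gate. The hardness therefore concerns outputs of optimal or nearly optimal top fan-in.

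### 1.3 Related works

Shpilka [Shp09] reconstructed ΣΠΣ(2) circuits over finite fields, and [KS09] treated every constant k. In characteristic zero, Sinha [Sin16] handled k = 2 and Saraf and Shringi [SS25] handled k = 3. Saraf, Shringi and Varadarajan [SSV25] gave a quasi-polynomial time algorithm for every constant k. Like the algorithm of [KS09], the last two return generalized circuits.

Proper algorithms are known for multilinear circuits, for set-multilinear circuits (tensors), and for sums of powers of linear forms. Bhargava, Saraf and Volkovich [BSV21] obtained polynomial time for fixed k, and [PSV24] obtained time F(k)·poly(s). For tensors, Bhargava and Shringi [BS25] reduced F(k) to 2^{poly(k)}. Theorem 1 thus separates Chow rank from tensor rank and Waring rank over ℂ, under the stated assumptions.

On the hardness side, Håstad [Hås90] proved that tensor rank is NP-hard. Shitov [Shi16] and Schaefer and Štefankovič [SŠ18] showed that it is as hard as solving polynomial systems. These results do not directly transfer to our model, in which a gate may mix all the variables and have arbitrary degree. Klivans and Sherstov [KS06] proved cryptographic hardness of PAC learning depth-3 arithmetic circuits, a setting without queries. We know of no earlier parameterized hardness result for the top fan-in.

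### 1.4 Our techniques

**Selecting a factor.** For a linear function z(x), consider the polynomial

$$h_z=\frac{\prod_{j=1}^8(u_j+z)-\prod_{j=1}^8u_j}{z}.$$

Let G(x) be a product of many linear functions. If z divides G, then G·h_z is a sum of two gates. A common factor can therefore lower the top fan-in, by supplying a denominator. We use t such pairs of gates and force each to select its denominator among the factors of G. A linear condition on the selected factors then encodes t-SUM.

**Hiding the selection.** The polynomial h_z reveals z, so a reduction cannot write it down. However, all the h_z lie in a space whose dimension does not depend on G. We use the substitution method, as in the hardness proofs for tensor rank [Hås90, Shi16], to leave most of this space unspecified. Each unspecified direction costs exactly one gate.

**Uniqueness.** We must rule out all unintended circuits. At x = 0 the unspecified directions vanish and a fixed polynomial Φ remains. We prove that Φ has exactly one circuit with at most 2t gates. This plays the role of the canonical circuits of [KS09].

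Uniqueness arguments based on rank bounds need the number of variables per gate to grow with t, which would weaken the exponent in Theorem 1. We instead classify the subspaces on which Φ is constant, in the spirit of Shpilka and Wigderson [SW01] and Ilten and Teitler [IT16]. Eight variables per pair of gates then suffice for every t.

### 1.5 Organization

Section 2 contains the substitution lemma and two cited tools. Section 3 proves uniqueness, and Section 4 gives the reduction. Section 5 derives Theorems 1–3. Appendix A gives the standard reductions that we start from.

## 2 Preliminaries

We write [n] = {1,…,n}. The *linear part* of a polynomial is its homogeneous component of degree one. The following is the substitution method, stated for depth-3 circuits.

**Lemma 2.1.** *Let f = Q + Σ_{j=1}^w y_jP_j, where Q and the P_j do not involve the variables y_1,…,y_w, and the P_j are linearly independent. Suppose that f has a ΣΠΣ(k) circuit. Then k ≥ w, and there are linear functions μ_j in the remaining variables such that Q + Σ_j μ_jP_j has a ΣΠΣ(k−w) circuit.*

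*Proof.* We use induction on w. The case w = 0 is trivial. Since P_w ≠ 0, some nonzero gate has a factor involving y_w. Setting this factor to zero amounts to a substitution

$$y_w=\mu+\sum_{j<w}c_jy_j,$$

where μ involves no y variable. The substitution removes that gate and maps gates to gates. It turns f into

$$(Q+\mu P_w)+\sum_{j<w}y_j(P_j+c_jP_w).$$

The polynomials P_j + c_jP_w are linearly independent, so the induction hypothesis applies. □

The next fact is Edmonds' matroid intersection theorem [Edm70], applied to a linear matroid and a partition matroid.

**Lemma 2.2.** *Let the columns of a matrix of rank c be divided into blocks. Suppose that deleting any m blocks leaves rank at least c − 3m, for every m. Then there are c linearly independent columns with at most three in each block.*

We need a rank bound only for part 2 of Theorem 2. A sum of nonzero gates that equals zero is *minimal* if no nonempty proper subsum equals zero.

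**Theorem 2.3** (Saxena and Seshadhri [SS11])**.** *There is an explicit nondecreasing function R(K,Δ) = O(K³ log Δ) with the following property over every field. Take a minimal vanishing sum of at most K gates, each of degree at most Δ, where Δ ≥ 2. After the gates are divided by their greatest common divisor, their factors span a space of dimension at most R(K,Δ).*

## 3 A Polynomial with a Unique Optimal Circuit

In this section 𝕂 is an infinite field of any characteristic. There are t *blocks* of variables, the i-th being u_{i,1},…,u_{i,8}. Define

$$A_i=\prod_{j=1}^8(u_{i,j}+1),\qquad B_i=\prod_{j=1}^8u_{i,j},\qquad \Phi=\sum_{i=1}^t(A_i-B_i).$$

**Theorem 3.1** (Uniqueness)**.** *If Φ is a sum of at most 2t gates over 𝕂, then these gates are A_1, −B_1, …, A_t, −B_t, in some order.*

### 3.1 Subspaces on which Φ is constant

Call an affine subspace *standard* if it is defined by setting, in every block, one variable to −1 and another to 0. There are finitely many standard subspaces, and each has codimension 2t.

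**Lemma 3.2.** *If Φ is constant on an affine subspace L of codimension at most 2t, then L is standard.*

*Proof.* Let W be the space of linear functions that vanish on L, so that dim W = codim L. For J ⊆ [t], let W_J consist of the functions in W that involve only the blocks in J. Choose J to maximize dim W_J − 3|J|. Comparing J with ∅, and with J ∪ I for I disjoint from J, gives

$$\dim W_J\ge 3|J|,\qquad \dim W_{J\cup I}-\dim W_J\le 3|I|. \tag{1}$$

Take a basis of a complement of W_J in W, and let c be its size. Form the matrix of its coefficients on the variables outside the blocks of J. This matrix has rank c. Deleting the blocks in I lowers the rank by dim W_{J∪I} − dim W_J. By (1) and Lemma 2.2, there are c independent columns with at most three in each block.

Call the corresponding variables *pivots*, and call the other variables outside the blocks of J *free*. A point of L is specified by a point of the zero set of W_J in the blocks of J, together with arbitrary values of the free variables. The pivots are linear functions of these data.

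Fix a block i ∉ J, and let U be its set of free variables. Then |U| ≥ 5. We measure degrees in the variables of U, after restriction to L. Each block in J contributes a polynomial of degree zero to Φ. Each other block i′ ≠ i contributes degree at most three, because it depends on U only through its pivots. Since Φ|_L is constant,

$$(A_i-B_i)|_L=\alpha\prod_{u\in U}(u+1)-\alpha'\prod_{u\in U}u \tag{2}$$

has degree at most three. Here α and α′ are the products of the restricted factors that correspond to the pivots of block i. Both have degree at most three.

Set one variable u ∈ U to zero in (2). The result is α|_{u=0} times a polynomial of degree at least four, and it has degree at most three. Hence α|_{u=0} = 0. So α is divisible by every variable in U, which forces α = 0. Now (2) forces α′ = 0 as well.

Therefore one pivot of block i is identically −1 on L, and another is identically 0. This holds for every i ∉ J, so

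$$2t\ge\dim W=\dim W_J+c\ge 3|J|+2(t-|J|).$$

It follows that J is empty and dim W = 2t. The 2t equations just found define L. □

### 3.2 Proof of uniqueness

*Proof of Theorem 3.1.* Discard the zero gates. A *selection* is a choice of one factor from each of some of the gates, such that the linear parts of the chosen factors are independent. Every nonconstant factor belongs to a maximal selection.

On the zero set of a maximal selection, the gates with a chosen factor vanish, and all factors of the other gates are constant. Thus Φ is constant there, and the zero set is standard by Lemma 3.2. In particular there are exactly 2t gates T_1,…,T_{2t}, and every maximal selection uses all of them. The linear parts of a maximal selection span a *coordinate space*, that is, a space spanned by variables.

**Step 1: every nonconstant factor involves one variable.** Fix a maximal selection ℓ_1,…,ℓ_{2t}. For g ∈ [2t], let L_g be the zero set of all its members except ℓ_g. On L_g we have Φ = T_g.

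Suppose that the linear part of every factor of T_g lies in the span of the linear parts of the selection. Then Φ is constant on L_g ∩ {ℓ_g = a} for every a ∈ 𝕂. By Lemma 3.2 this gives infinitely many standard subspaces, which is impossible.

So ℓ_g can be replaced by another factor of T_g to obtain a maximal selection with a different span of linear parts. The two spans are coordinate spaces, and hence so is their intersection. This intersection is the span of the linear parts of the ℓ_h with h ≠ g.

Now fix h and intersect these spaces over all g ≠ h. We find that ℓ_h involves a single variable. It vanishes on a standard subspace, so it is proportional to some u_{i,j} or u_{i,j}+1.

**Step 2: identifying the gates.** By Step 1, a maximal selection consists, up to scalars, of one factor of each A_i and one factor of each B_i. Fix such a selection. Let M_g be the polynomial among A_1, −B_1, …, A_t, −B_t that ℓ_g divides. Then

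$$T_g|_{L_g}=\Phi|_{L_g}=M_g|_{L_g}\ne0. \tag{3}$$

The subspace L_g fixes only one variable of M_g, and all factors of T_g are univariate. So T_g and M_g share at least seven factors.

Given any variable u, we can therefore make a new maximal selection that consists of shared factors and does not involve u. Equation (3) holds for it with the same M_g, and u is a free coordinate on the new L_g. Hence T_g and M_g have the same factors in u, with the same multiplicities. As u was arbitrary, they are proportional. By (3) they are equal. □

## 4 The Reduction

Let 𝔽 be any field and x = (x_1,…,x_r). We identify β ∈ 𝔽^r with the homogeneous linear function β(x). Theorems 1 and 2 use only r = 1.

**Definition 4.1.** An instance of the *selection problem* consists of a finite set S ⊆ 𝔽^r containing 0, a linear subspace C ⊆ 𝔽^t, and a tuple b ∈ (𝔽^r)^t. A *solution* is a tuple β ∈ S^t with

$$\beta-b\in C\otimes\mathbb F^r.$$

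Here C ⊗ 𝔽^r is the set of tuples (γ_1,…,γ_t) whose a-th coordinates form a vector of C for every a ∈ [r].

For example, if r = 1 and C is the space of vectors with sum zero, we are asked for t elements of S with a prescribed sum. Put c_r = 2⁸·binom(r+7, 7), so that c_1 = 2048.

**Theorem 4.2.** *Fix r. Given an instance of the selection problem and an integer k ≥ c_r t, Algorithm 1 constructs a ΣΠΣ(k+r) circuit for a polynomial f in O(k) variables. It runs in time polynomial in k and the size of the instance, and the following hold.*

1. *If the instance has a solution, then f has a ΣΠΣ(k) circuit over 𝔽, of polynomial size and of degree at most |S|+k.*
2. *If f has a ΣΠΣ(k) circuit, of any degree and over any extension of 𝔽, then the instance has a solution.*

*The constructed circuit also has degree at most |S|+k. It and the circuit in part 1 are multilinear in all variables other than x_1,…,x_r.*

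### 4.1 The unspecified directions

For I ⊆ [8], put

$$m_{i,I}=\prod_{j\notin I}u_{i,j}.$$

For a polynomial h(x,u) and I ≠ [8], let h[i,I] be the coefficient of m_{i,I} when h is viewed as a polynomial in u. This coefficient is a polynomial in x, and h⟨i,I⟩ denotes its linear part.

Let J_1 = {1,2,3}, J_2 = {4,5,6,7} and J_0 = J_1 ∪ J_2. Note that m_{i,J_0} = u_{i,8}. Define

$$\lambda_i(h)=h\langle i,J_0\rangle-h\langle i,J_1\rangle-h\langle i,J_2\rangle .$$

This linear map will read off the factor selected by block i.

Let 𝒲 be the space of all linear combinations p of the monomials x^e m_{i,I}, with 1 ≤ |e| ≤ 7, that satisfy

$$p[i,\emptyset]=p[i,\{1\}]=0\ \text{ for all } i,\qquad (\lambda_1(p),\dots,\lambda_t(p))\in C\otimes\mathbb F^r. \tag{4}$$

**Lemma 4.3.** *The space 𝒲 is spanned by the following gates.*

- *(a) The monomials x^e m_{i,I} with 1 ≤ |e| ≤ 7 and I ∉ {∅,{1}}, except those with |e| = 1 and I ∈ {J_0,J_1,J_2}.*
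- *(b) The products x_a·u_{i,8}·∏_{j∈J}(u_{i,j}+1), for a ∈ [r], i ∈ [t] and J ∈ {J_1,J_2}.*
- *(c) The products x_a·Σ_i γ_i u_{i,8}, for a ∈ [r] and γ in a basis of C.*

*In particular, dim 𝒲 + 2t ≤ c_r t.*

*Proof.* The gates in (a) and (c) clearly satisfy (4). For J = J_2, the gate in (b) equals

$$x_a\sum_{J_1\subseteq I\subseteq J_0}m_{i,I}.$$

It contains the terms I = J_0 and I = J_1, and none of the terms I = J_2, ∅, {1}. So λ_i vanishes on it, and it satisfies (4). The case J = J_1 is symmetric.

Now let p ∈ 𝒲. Subtract multiples of the gates in (b) to make every p⟨i,J_1⟩ and p⟨i,J_2⟩ zero. Then p⟨i,J_0⟩ = λ_i(p), so by (4) these terms can be removed with the gates in (c). What is left is a combination of the monomials in (a).

The list has at most t·(254(binom(r+7,7) − 1) + 3r) members, which gives the bound. □

### 4.2 The algorithm

> **Input:** An instance (S,C,b) and an integer k ≥ c_r t.
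>
> **Output:** A depth-3 circuit for a polynomial f.
>
> 1. Set w = k − 2t.
> 2. Choose a basis of 𝒲 among the gates of Lemma 4.3. Extend it to a list p_1,…,p_w by appending x_1⁸, x_1⁹, … as needed.
> 3. Set G = ∏_{β∈S∖{0}}(1+β(x)) and q = Φ + Σ_i b_i(x)u_{i,8}.
> 4. With new variables v, y_1,…,y_w, output
>
> $$f=G\cdot\Big(v\,q+\sum_{j=1}^w y_jp_j\Big).$$
>
> **Algorithm 1:** From the selection problem to a depth-3 circuit.

The p_j are linearly independent gates. All of them, including the appended powers, vanish at x = 0 and satisfy (4).

Grouping Σ_i b_i(x)u_{i,8} by the variables x_a writes it as a sum of r gates. So f has an explicit circuit with 2t + r + w = k + r gates. The running time, the number of variables, and the degree and multilinearity of this circuit follow directly from the construction. The next two subsections prove parts 1 and 2 of Theorem 4.2.

### 4.3 From a solution to a circuit

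Let β be a solution. Put z_i = 1 + β_i(x) and

$$h=\sum_{i=1}^t\frac{\prod_j(u_{i,j}+z_i)-\prod_ju_{i,j}}{z_i}=\sum_{i=1}^t\ \sum_{\emptyset\ne I\subseteq[8]}z_i^{|I|-1}m_{i,I}.$$

Both h and q have degree at most seven in x, and both equal Φ at x = 0. In both, the coefficient of m_{i,∅} is 0 and that of m_{i,{1}} is 1. Moreover,

$$\lambda_i(h)=(6-2-3)\beta_i=\beta_i,\qquad \lambda_i(q)=b_i.$$

Since β is a solution, h − q lies in 𝒲. Write h − q = Σ_j c_jp_j with c_j ∈ 𝔽. Then

$$f=\sum_{j=1}^w(y_j-c_jv)\,G\,p_j+\sum_{i=1}^t v\,\frac G{z_i}\Big(\pr_{j}(u_{i,j}+z_i)-\prod_ju_{i,j}\Big).$$

Each z_i is either 1 or a factor of G, so G/z_i is a product of linear functions. The right-hand side is thus a circuit with w + 2t = k gates. It has the properties claimed in part 1.

### 4.4 From a circuit to a solution

Suppose that f has a ΣΠΣ(k) circuit over an extension 𝔼 of 𝔽.

**Step 1: removing the y variables.** The polynomials Gp_j are linearly independent. By Lemma 2.1 there are linear functions μ_j(x,u,v) such that

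$$G\cdot\Big(vq+\sum_j\mu_jp_j\Big) \tag{5}$$

is a sum of at most 2t gates over 𝔼.

**Step 2: the shape of these gates.** Set x = 0. Then G becomes 1, every p_j vanishes, and (5) becomes vΦ. Divide by v and apply Theorem 3.1 over the infinite field 𝔼(v). We conclude that there are exactly 2t gates, and that their restrictions to x = 0 are the polynomials vA_i and −vB_i.

Consider the gate that restricts to vA_i. Its factors that involve u or v remain nonconstant at x = 0. By unique factorization they correspond one-to-one to the factors of vA_i. All its other factors involve only x. So the gate has the form

$$a_i(x)\,(v+\varphi_{i,0}(x))\prod_{j=1}^8(u_{i,j}+1+\varphi_{i,j}(x)),$$

where a_i is a polynomial with a_i(0) = 1 and the φ_{i,j} are homogeneous linear functions. In the same way, the gate that restricts to −vB_i has the form

$$-a_i'(x)\,(v+\psi_{i,0}(x))\prod_{j=1}^8(u_{i,j}+\psi_{i,j}(x)).$$

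Let c_j ∈ 𝔼 be the coefficient of v in μ_j, and put h = q + Σ_j c_jp_j. Comparing coefficients of v in (5) gives

$$Gh=\sum_{i=1}^t\Big(a_i\prod_{j=1}^8(u_{i,j}+1+\varphi_{i,j})-a_i'\prod_{j=1}^8(u_{i,j}+\psi_{i,j})\Big). \tag{6}$$

Since the p_j satisfy (4), we also have

$$h[i,\emptyset]=0,\qquad h[i,\{1\}]=1,\qquad (\lambda_i(h))_{i\in[t]}-b\in C\otimes\mathbb E^r. \tag{7}$$

**Step 3: every block selects a factor of G.** For I ≠ [8], only the i-th summand of (6) contains the monomial m_{i,I}. Hence

$$G\cdot h[i,I]=a_i\prod_{j\in I}(1+\varphi_{i,j})-a_i'\prod_{j\in I}\psi_{i,j}. \tag{8}$$

Taking I = ∅ gives a_i′ = a_i. Taking I = {1} gives

$$G=a_i\cdot(1+\beta_i),\qquad\text{where }\ \beta_i=\varphi_{i,1}-\psi_{i,1}.$$

Thus either β_i = 0, or 1 + β_i is proportional to one of the linear factors of G. These factors have constant term 1, so in both cases β_i ∈ S.

**Step 4: the selected factors form a solution.** Divide (8) by a_i to get

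$$(1+\beta_i)\,h[i,I]=\prod_{j\in I}(1+\varphi_{i,j})-\prod_{j\in I}\psi_{i,j}.$$

Let 2 ≤ |I| ≤ 7. Then the last product has no linear part, and h[i,I] has constant term 1. Therefore

$$h\langle i,I\rangle=-\beta_i+\sum_{j\in I}\varphi_{i,j}.$$

Since J_0 is the disjoint union of J_1 and J_2, the φ terms cancel in λ_i(h), leaving λ_i(h) = β_i. By (7), β − b belongs to C ⊗ 𝔼^r. Its entries lie in 𝔽, so it belongs to C ⊗ 𝔽^r. Hence β is a solution, and Theorem 4.2 is proved. □

### 4.5 Chow rank

**Corollary 4.4.** *Let d = |S|+k, and let f̂ be the degree d homogenization of f with a new variable. Then f̂ has Chow rank at most k if and only if the instance has a solution. For fixed r, the nonzero coefficients of f̂ can be listed in polynomial time.*

*Proof.* If there is a solution, homogenize every gate from Section 4.3 to degree d. Conversely, setting the new variable to 1 turns a Chow decomposition of f̂ into a circuit for f, and part 2 of Theorem 4.2 applies. Finally, f has O(k) distinct monomials in u, v, y. The coefficient of each is a polynomial of degree at most d in r variables. □

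## 5 Proofs of the Main Theorems

### 5.1 Saving one gate

*Proof of Theorem 1.* Lemma A.1 turns an instance of t-SUM into an instance of the selection problem with r = 1 and integer data. Apply Algorithm 1 over ℚ, using an integer basis of C. It returns an almost multilinear ΣΠΣ(k+1) circuit with integer coefficients. Since 𝔽 extends ℚ, Theorem 4.2 shows that tf_𝔽(f) ≤ k exactly when the t-SUM instance has a solution.

For part 1, take k = 2048t and use Lemma A.2.

For part 2, fix k and put t = ⌊k/2048⌋, so that k/t ≤ 4096. Lemma A.3 turns a Subset Sum instance with n numbers into a t-SUM instance of size 2^{n/t}·poly(n). For an absolute constant c_0, the resulting circuit has size at most 2^{c_0n/t}·poly(n), and is constructed within that time. An algorithm running in time O(s^{ck}) would then solve Subset Sum in time

$$\big(2^{c_0n/t}+2^{4096\,c_0c\,n}\big)\cdot\mathrm{poly}(n).$$

This contradicts Lemma A.3 when c is a small enough constant and k is large. The statements about Chow rank follow in the same way from Corollary 4.4. □

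### 5.2 Reconstruction

To allow extra gates in the output, we take several copies of f that are far apart. This is the clustering idea of [KS09].

**Lemma 5.1.** *Let f have a ΣΠΣ(k+1) circuit of degree at most d. Let V_1,…,V_M be products of L variables each, where all ML variables are new and distinct. Suppose that Δ ≥ d+L and L > R(2M(k+1), Δ). If f·(V_1+…+V_M) has a circuit of degree at most Δ with fewer than M(k+1) gates, then f has a ΣΠΣ(k) circuit over the same field.*

*Proof.* Multiplying the given circuit for f by V_1,…,V_M yields M groups of gates. Subtract all these gates from the assumed circuit, discard zero gates, and partition the resulting identity into minimal vanishing subsums.

No subsum contains gates from two different groups c and c′. Indeed, the variables of V_c divide the gates of group c and do not divide those of group c′. They would therefore survive division by the greatest common divisor, contrary to Theorem 2.3.

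Add up the subsums that meet group c. This shows that V_c·f is the sum of a set of gates of the assumed circuit, and these M sets are disjoint. One of them has at most k members. Setting all the new variables to 1 in it gives a circuit for f. □

*Proof of Theorem 2.* Let f be the polynomial constructed in Section 5.1. We can simulate a black box for it using its explicit circuit.

For part 1, run the reconstruction algorithm with the size bound from part 1 of Theorem 4.2, and stop it if it exceeds its time bound. Accept if it returns at most k gates and the returned circuit passes a randomized identity test against f. The test takes time polynomial in the sizes of the two circuits, and its error can be made an arbitrarily small constant.

If the instance has a solution, the algorithm's promise holds and we accept with probability at least 2/3. Otherwise no correct output with k gates exists over any extension of ℚ, and we accept only if the identity test errs. The calculation in Section 5.1, with a smaller c, now contradicts randomized ETH.

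For part 2, take k = 2048t and find M such that g(Mk) < M. This is possible because g is computable and g(k) = o(k), and M depends only on k. Run the algorithm on f·(V_1+…+V_M), with top fan-in parameter Mk.

Let Δ bound both its running time and d+L. Then Δ also bounds the degree of its output. It is a function of k times a polynomial in L and the instance size, while R is logarithmic in Δ. So we can choose L > R(2M(k+1), Δ) with L bounded by a computable function of k times the instance size.

Accept if the output has fewer than M(k+1) gates and passes the identity test. If the instance has a solution, the queried polynomial has an almost multilinear ΣΠΣ(Mk) circuit. With probability at least 2/3 the algorithm then returns a correct circuit with at most Mk + g(Mk) < M(k+1) gates. If there is no solution, Lemma 5.1 and Theorem 4.2 show that no such output is correct. By Lemma A.2, we have obtained a randomized fixed-parameter algorithm for Clique. □

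### 5.3 Arbitrary fields

*Proof of Theorem 3.* By Theorem 4.2 and Corollary 4.4, it suffices to show that the selection problem, with r ≤ 2, is NP-hard over every prime field.

If the characteristic is not two, we reduce from positive 1-in-3 SAT. Take r = 1 and S = {0,1}. For each clause {i,j,l}, impose the equation β_i + β_j + β_l = 1. On Boolean values this holds exactly when one of the three values is 1. If the linear system is inconsistent, output a fixed negative instance. Otherwise let b be one of its solutions, and let C be its kernel.

In characteristic two we reduce from 3-colorability. Use one coordinate for each vertex and each edge of the graph. Let C be defined by the equations γ_e = γ_i + γ_j, for all edges e = {i,j}. Take r = 2 and S = 𝔽_2² ∖ {(1,1)}, and let every entry of b be (1,1).

A solution corresponds, through γ = β − b, to an element of C ⊗ 𝔽_2² with no zero entry. Such an element assigns a nonzero vector of 𝔽_2² to each vertex, with different vectors at adjacent vertices. This is exactly a proper 3-coloring. □

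## References

[ALW14] A. Abboud, K. Lewi and R. Williams. Losing weight by gaining edges. *ESA*, 2014.

[BS25] V. Bhargava and D. Shringi. Faster & deterministic FPT algorithm for worst-case tensor decomposition. *ICALP*, 2025.

[BSV21] V. Bhargava, S. Saraf and I. Volkovich. Reconstruction algorithms for low-rank tensors and depth-3 multilinear circuits. *STOC*, 2021.

[DF95] R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science* 141, 1995.

[Edm70] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[Hås90] J. Håstad. Tensor rank is NP-complete. *Journal of Algorithms* 11(4), 1990.

[IPZ01] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4), 2001.

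[IT16] N. Ilten and Z. Teitler. Product ranks of the 3×3 determinant and permanent. *Canadian Mathematical Bulletin* 59(2), 2016.

[KS06] A. R. Klivans and A. A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *FOCS*, 2006.

[KS09] Z. S. Karnin and A. Shpilka. Reconstruction of generalized depth-3 arithmetic circuits with bounded top fan-in. *CCC*, 2009.

[PSV24] S. Peleg, A. Shpilka and B. L. Volk. Tensor reconstruction beyond constant rank. *ITCS*, 2024.

[PW10] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.

[Shi16] Y. Shitov. How hard is the tensor rank? arXiv:1611.01559, 2016.

[Shp09] A. Shpilka. Interpolation of depth-3 arithmetic circuits with two multiplication gates. *SIAM Journal on Computing* 38(6), 2009.

[Sin16] G. Sinha. Reconstruction of real depth-3 circuits with top fan-in 2. *CCC*, 2016.

[SS11] N. Saxena and C. Seshadhri. An almost optimal rank bound for depth-3 identities. *SIAM Journal on Computing* 40(1), 2011.

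[SS25] S. Saraf and D. Shringi. Reconstruction of depth 3 arithmetic circuits with top fan-in 3. *CCC*, 2025.

[SSV25] S. Saraf, D. Shringi and N. Varadarajan. Reconstruction of depth-3 arithmetic circuits with constant top fan-in. ECCC TR25-222, 2025.

[SŠ18] M. Schaefer and D. Štefankovič. The complexity of tensor rank. *Theory of Computing Systems* 62, 2018.

[SW01] A. Shpilka and A. Wigderson. Depth-3 arithmetic circuits over fields of characteristic zero. *Computational Complexity* 10(1), 2001.

## A Toolbox

In t-SUM we are given lists L_1,…,L_t of nonnegative integers and a target B ≥ 0, all in binary. We must choose one number from each list so that the chosen numbers sum to B. The facts below are standard [DF95, PW10, ALW14]. We include them in the form that we use.

**Lemma A.1.** *t-SUM reduces in polynomial time to the selection problem over ℚ, with the same t, with r = 1, with integer data, and with |S| ≤ 1 + Σ_i|L_i|.*

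*Proof.* Let N exceed both B and t times the largest entry. Put

$$S=\{0\}\cup\{a+N(t+1)^{i-1}: i\in[t],\ a\in L_i\},\qquad B'=B+N\sum_{i=1}^t(t+1)^{i-1}.$$

Let C be the space of vectors with sum zero, and let b = (B′,0,…,0).

Take any sum of t elements of S and divide it by N. The remainder is the sum of the original entries. The base t+1 digits of the quotient count how often each list was used. So the sum equals B′ exactly when each list is used once and the entries add up to B. □

**Lemma A.2.** *Deciding whether a graph has a clique of size κ reduces in polynomial time to t-SUM with t = κ(κ+1)/2.*

*Proof.* Let the vertex set be [N]. Use numbers in base 2N, with one digit position for each ordered pair (a,a′) of distinct elements of [κ].

For each a, make a list with one number per vertex ν. This number has the digit ν in all positions (a,a′). For each a < a′, make a list with one number per ordered pair (ν,ν′) of adjacent vertices. This number has the digit N−ν in position (a,a′) and the digit N−ν′ in position (a′,a). All other digits are zero, and the target has the digit N in every position.

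Exactly two lists contribute to each position, and there are no carries. The target is reached precisely when the chosen edges join the chosen vertices. □

**Lemma A.3.** *Under ETH there is δ > 0 such that Subset Sum on n numbers of O(n) bits cannot be solved in time 2^{δn}·poly(n). Under randomized ETH the same holds for randomized algorithms. For every fixed t, such an instance reduces to t-SUM in time 2^{n/t}·poly(n).*

*Proof.* The textbook reduction from 3-SAT produces O(m) numbers of O(m) bits from a formula with m clauses. The first two statements therefore follow from the sparsification lemma [IPZ01]. For the last, divide the numbers into t groups of size at most ⌈n/t⌉, and list all subset sums of each group. □
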